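# On the number of critical angles of a polyhedral cone: sharp asymptotics for small overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Seeger proved that a convex cone with $p$ generators has at most $p4^p$ critical angles. We sort the critical angles in $]0,\pi[$ by their overlap, which is the dimension of the intersection of the two faces carrying the critical pair. The ambient dimension is unrestricted. We show that the largest possible number of angles of overlap $j$ is $(\frac12+o(1))\binom pj3^{p-j}$, uniformly for $j\le c_0p/\log^2p$, where $c_0>0$ is an absolute constant. We also construct simplicial cones with at least $3.158^p/14$ critical angles in $]0,\pi[$, whereas an acute cone has fewer than $3^p/2$. Our upper bound for the total number is below $4^p/2$ and is attained for $p\le4$. The exact exponential growth rate of the total number remains open.

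**Key words.** Convex cone – Critical angle – Angular spectrum – Double normal – Random section of a simplex.

## 1. Introduction

A chord of a convex body is a double normal if it is orthogonal to supporting hyperplanes at both of its ends. Counting such chords is a classical problem of geometry [6, 8]. This note deals with the corresponding problem for a convex cone, where angles take the place of lengths.

Throughout, $K=\operatorname{cone}\{g_1,\dots,g_p\}\subset\mathbb R^d$ is generated by $p\ge2$ nonzero vectors. Its dual cone is $K^+$, and $\Phi(u)$ is the face of $K$ that contains $u$ in its relative interior.

**Definition 1.1.** Unit vectors $u,v\in K$ form a *critical pair* if
$$v-\langle u,v\rangle u\in K^+,\qquad u-\langle u,v\rangle v\in K^+ .$$
The pair and its angle $\arccos\langle u,v\rangle$ are *proper* if $|\langle u,v\rangle|<1$. The *overlap* of the pair is $\dim(\Phi(u)\cap\Phi(v))$.

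Iusem and Seeger [4] showed that every pair achieving the maximal angle of $K$ is critical. They also proved that there are finitely many critical angles, at most $p4^p$ of them [4, Theorem 8.5 and (42)]. Our purpose is to sharpen this theorem.

Let $\kappa(p)$ be the largest number of proper critical angles of a cone with $p$ generators, in any dimension. Define $\kappa(p,j)$ in the same way, counting only angles formed by pairs of overlap $j$. Write
$$r_n=\tfrac12(3^n-2^{n+1}+1)$$
for the number of unordered pairs of disjoint nonempty subsets of an $n$-element set. Our main result, Theorem 5.1, gives absolute constants $c,C>0$ such that
$$\Big(1-C\sqrt{j/p}\Big)\exp\Big(-p\,e^{-c\sqrt{p/j}}\Big)\ \le\ \frac{\kappa(p,j)}{\binom pj r_{p-j}}\ \le\ 1\qquad(1\le j\le cp). \tag{1}$$
This determines $\kappa(p,j)$ asymptotically, including the leading constant, for $j$ up to a fixed small multiple of $p/\log^2p$.

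For the total number, we prove that $\kappa(3)=6$, $\kappa(4)=25$, and
$$3.158^p/14\ \le\ \kappa(p)\ <\ 4^p/2 .$$
So $r_p$, which is the exact maximum for acute cones and for $p\le4$, is in general too small by an exponential factor. We do not lower the base 4 of the upper bound.

The closest earlier work is the sequel [5], which gives a cardinality bound and studies duality, and the numerical study of Gourion and Seeger [3]. I have seen only the abstracts of these two papers. I therefore claim no priority for the elementary Lemmas 2.1 and 2.2, the bound $4^p/2$ that they imply, or the case $j=0$. To my knowledge, the sharp estimate (1) and the growth faster than $3^p$ are new. The theory has also been extended to two cones [10], and Nishijima [7] has recently proved finiteness for cones definable in an o-minimal structure.

## 2. Three principles on critical faces

The first lemma is a geometric form of the complementarity relations in [4, Section 5].

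**Lemma 2.1.** (Projection Principle) *Let $(u,v)$ be a proper critical pair of $K$. Put $\lambda=\langle u,v\rangle$, $U=\Phi(u)$ and $V=\Phi(v)$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{u,v\}$. Then,*

(a) *$v-\lambda u$ is orthogonal to $U$, and $u-\lambda v$ is orthogonal to $V$;*

(b) *$\Pi K=\operatorname{cone}\{u,v\}$;*

(c) *$\Pi$ vanishes on $U\cap V$, and neither of $U,V$ contains the other.*

*Proof.* The vector $v-\lambda u\in K^+$ exposes a face containing $u$, and similarly for $u-\lambda v$ and $v$. This gives (a). The formula
$$(1-\lambda^2)\Pi z=\langle u-\lambda v,z\rangle u+\langle v-\lambda u,z\rangle v$$
gives (b) and the first part of (c). Since $\Pi u$ and $\Pi v$ are nonzero, neither $u$ nor $v$ lies in $U\cap V$. □

**Lemma 2.2.** (One-Angle Principle) *Two proper critical pairs $(u,v)$ and $(u',v')$ with $\Phi(u)=\Phi(u')$ and $\Phi(v)=\Phi(v')$ form the same angle.*

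*Proof.* Let $\lambda,\lambda'$ be the two cosines, and put $s=\langle u,u'\rangle+\langle v,v'\rangle$. Applying Lemma 2.1(a) to each pair gives
$$\lambda s=\langle v,u'\rangle+\langle u,v'\rangle=\lambda's .$$
The function $\langle u-\lambda v,\cdot\rangle$ is nonnegative on $\Phi(u)$ and positive at $u$, so it is positive at the relative interior point $u'$. Its value there is $(1-\lambda^2)\langle u,u'\rangle$. Hence $\langle u,u'\rangle>0$, and likewise $\langle v,v'\rangle>0$. Thus $s>0$ and $\lambda=\lambda'$. □

Given a proper critical pair, let $I=\{k:g_k\in\Phi(u)\}$ and $J=\{k:g_k\in\Phi(v)\}$. To any two index sets $I,J$ we associate the partition
$$A=I\setminus J,\qquad B=J\setminus I,\qquad S=I\cap J,\qquad T=\{1,\dots,p\}\setminus(I\cup J). \tag{2}$$
We call $(A,B,S)$ the *type* of the pair. The sets $A$ and $B$ are nonempty by Lemma 2.1(c). A face is generated by the $g_k$ that it contains, so the type determines the angle.

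**Lemma 2.3.** (Singleton Principle) *If two proper critical pairs of $K$ have types $(A,B,S)$ and $(A,B,S')$, and $|B|=1$, then $S=S'$.*

*Proof.* We use the notation of Lemma 2.1, with primes for the second pair. Let $g$ be the generator indexed by $B$, and let $D=\operatorname{cone}\{u,v\}$. The cone $D$ is pointed.

The vector $v$ is a combination, with positive coefficients, of all the generators in $V$. So a positive multiple of $v$ has the form $\bar v=g+s$, with $s\in\operatorname{ri}(U\cap V)$. By Lemma 2.1(c), $\bar v=\Pi g$. In the same way, $\bar v'=g+s'=\Pi'g$. Hence
$$\Pi\Pi'\bar v=\Pi(\bar v'+\Pi's)=\bar v+\Pi s'+\Pi\Pi's\ \in\ \bar v+D .$$
Since $\Pi\Pi'$ maps $K$ into $D$, induction gives $(\Pi\Pi')^n\bar v\in\bar v+D$ for all $n$.

By von Neumann's theorem on alternating projections, $(\Pi\Pi')^n$ converges to the orthogonal projection $\Pi_0$ onto the intersection of the two planes. Therefore $\Pi_0K\subset D$, and
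$$z:=\Pi_0g=\Pi_0\bar v=\bar v+\alpha u+\beta\bar v\qquad\text{with }\alpha,\beta\ge0 .$$
Applying $\Pi_0$ gives $\alpha\Pi_0u+\beta z=0$. Both terms lie in $D$ and $z\neq0$, so $\beta=0$.

Thus $z-g=s+\alpha u$. The generators in $\Phi(z-g)$ are indexed by $S$ if $\alpha=0$, and by $A\cup S$ if $\alpha>0$. The vector $z=\Pi_0g$ is unchanged when the two pairs are exchanged, so the same generators are indexed by $S'$ or $A\cup S'$. Deleting $A$ gives $S=S'$. □

## 3. Upper bounds for the angular spectrum

Let $r_n^*\le r_n$ be the number of unordered pairs of disjoint subsets of an $n$-element set, each subset having at least two elements.

**Theorem 3.1.** *For $0\le j\le p$,*
$$\kappa(p,j)\le\binom pj r_{p-j}. \tag{3}$$
*Moreover,*
$$\kappa(p)\le r_p+\sum_{j=1}^p\binom pj r^*_{p-j}<\frac{4^p}2 . \tag{4}$$

*Proof.* Take a proper critical pair of type $(A,B,S)$ and overlap $j$. Choose a set $S_0\subset S$ of $j$ indices whose generators span the same space as the face $U\cap V$. A face is the intersection of $K$ with its span, so $S_0$ determines $S$. By Lemma 2.2, the angle is determined by $S_0$ and the unordered pair $\{A,B\}$. This proves (3).

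For (4), count types up to the exchange of $A$ and $B$. By Lemma 2.3, at most $r_p-r_p^*$ of them have $\min\{|A|,|B|\}=1$. There are at most $\sum_{j\ge0}\binom pjr^*_{p-j}$ others. Finally,
$$\sum_{j=0}^p\binom pjr_{p-j}=\tfrac12(4^p-2\cdot3^p+2^p)<\tfrac12 4^p .\qquad\square$$

## 4. From double normals to critical pairs

Finding a critical pair of a given type is an eigenvalue problem [4, Theorem 8.6]. To construct examples, we replace it by a linear system.

Fix a matrix $H$ with $p$ columns, a nonzero right-hand side $t$, and a symmetric positive definite $p\times p$ matrix $R$. For index sets $I,J$, consider the square linear system in $(x,y,\xi,\eta)$
$$Hx=Hy=t,\qquad x_{I^c}=0,\quad w_I=0,\quad y_{J^c}=0,\quad z_J=0, \tag{5}$$
where
$$w=H^\top\xi-R(x-y),\qquad z=H^\top\eta+R(x-y).$$

**Definition 4.1.** The pair $\{I,J\}$ is *regular* if $I\ne J$, the system (5) has a unique solution, and all components of $x_I$, $y_J$, $w_{I^c}$, $z_{J^c}$ are positive.

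To interpret this, let $P=\{x'\ge0:Hx'=t\}$. For $x'\in P$,
$$\langle R(x-y),x'\rangle=\langle t,\xi\rangle-\langle w,x'\rangle=\langle z,x'\rangle-\langle t,\eta\rangle . \tag{6}$$
For a regular pair, $x$ maximizes this function on $P$ and $y$ minimizes it. So $[x,y]$ is a double normal of $P$ in the metric $R$.

**Proposition 4.2.** (Transfer Principle) *Given $H,t,R$, there is a cone with $p$ linearly independent generators such that:*

(a) *each regular pair $\{I,J\}$ is the pair of index sets of a proper critical pair, of overlap $|I\cap J|$;*

(b) *different regular pairs give different angles.*

*Proof.* By row operations, we may assume $t=(1,0,\dots,0)^\top$. Let $\ell^\top$ be the first row of $H$, and let $E$ consist of the other rows, if any. Split $\xi=(\mu,\xi')$ and $\eta=(\nu,\eta')$ accordingly. For a regular pair, (6) gives
$$\rho:=\langle R(x-y),x-y\rangle=\mu+\nu>0 .$$

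*Step 1: separating the lengths.* This is a genericity argument of the kind used for double normals in [9]. Regular pairs remain regular under small changes of $R$, and their solutions vary smoothly. A first-order variation $\dot x$ is supported in $I$ and satisfies $H\dot x=0$, so $\langle R(x-y),\dot x\rangle=0$. The same holds for $\dot y$. Hence the gradient of $\rho$ with respect to $R$ is $(x-y)(x-y)^\top$.

By (6), $I$ is the union of the supports of the maximizers of $\langle R(x-y),\cdot\rangle$ on $P$. Likewise, $J$ is the union of the supports of the minimizers. So $\pm(x-y)$ determines $\{I,J\}$, and different regular pairs have different gradients. After a small perturbation of $R$, the pairs under consideration therefore have distinct values of $\rho$.

*Step 2: building the cone.* For $\varepsilon>0$, put
$$M=\ell\ell^\top+\varepsilon^{-1}E^\top E+\varepsilon R,\qquad K=M^{1/2}\,\mathbb R^p_+ . \tag{7}$$
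Write $\lambda_1=1-\varepsilon\mu$, $\lambda_2=1-\varepsilon\nu$ and $\Delta=\mu+\nu-\varepsilon\mu\nu$, so that $1-\lambda_1\lambda_2=\varepsilon\Delta$. Keep the four vanishing conditions of (5), and deform the other relations to
$$\langle\ell,x\rangle=\langle\ell,y\rangle=1,\qquad Ex=\frac\varepsilon\Delta(\eta'+\lambda_2\xi'),\qquad Ey=\frac\varepsilon\Delta(\xi'+\lambda_1\eta'),$$
$$w=H^\top\xi+R(y-\lambda_1x),\qquad z=H^\top\eta+R(x-\lambda_2y).$$
At $\varepsilon=0$ this is the nonsingular system (5), and $\Delta=\rho>0$ at its solution. By the implicit function theorem, there is a nearby solution for small $\varepsilon>0$, with the same strict signs.

This solution satisfies $E(y-\lambda_1x)=\varepsilon^2\xi'$ and $E(x-\lambda_2y)=\varepsilon^2\eta'$. Consequently,
$$M(y-\lambda_1x)=\varepsilon w,\qquad M(x-\lambda_2y)=\varepsilon z .$$
Let $\bar u=M^{1/2}x$ and $\bar v=M^{1/2}y$. Then $\bar v-\lambda_1\bar u$ lies in $K^+$ and is orthogonal to $\bar u$. Similarly, $\bar u-\lambda_2\bar v$ lies in $K^+$ and is orthogonal to $\bar v$. After normalization, $\bar u$ and $\bar v$ form a critical pair with index sets $I,J$. Its angle $\theta$ satisfies
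$$\sin^2\theta=1-\lambda_1\lambda_2=\varepsilon(\rho+o(1)).$$
For small $\varepsilon$, these finitely many angles are proper and distinct. □

We shall start from diagonal matrices $R=\operatorname{diag}(1/\omega_k)$. Put $\varphi=H^\top\xi$ and $\psi=H^\top\eta$. In terms of (2), the system (5) consists of $Hx=Hy=t$ together with
$$\begin{cases}
x_k=\omega_k\varphi_k,\quad y_k=0&(k\in A),\\
x_k=0,\quad y_k=\omega_k\psi_k&(k\in B),\\
x_k=y_k=0&(k\in T),\\
\varphi_k+\psi_k=0,\quad x_k-y_k=\omega_k\varphi_k&(k\in S).
\end{cases} \tag{8}$$
Each component of $w_{I^c}$ and $z_{J^c}$ equals $\varphi_k$, $\psi_k$ or $\varphi_k+\psi_k$, with $k\notin S$. So the signs in Definition 4.1 are correct whenever
$$\varphi_k,\psi_k>0\quad(k\notin S),\qquad x_k,y_k>0\quad(k\in S). \tag{9}$$

Recall that $K$ is *acute* if $K\subset K^+$. We write $\mathbf 1$ for a vector of ones.

**Corollary 4.3.** *One has $\kappa(p,0)=r_p$, and this is also the largest number of proper critical angles of an acute cone with $p$ generators. Furthermore, $\kappa(2)=1$, $\kappa(3)=6$ and $\kappa(4)=25$.*

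*Proof.* Take $H=\mathbf 1^\top$, $t=1$ and $R=\mathrm{Id}$. If $S=\emptyset$ and $A,B$ are nonempty, the unique solution has $\xi=1/|A|$ and $\eta=1/|B|$, so (9) holds. Proposition 4.2 gives $r_p$ angles of overlap zero. The cone is acute, since the matrix $M$ in (7) has positive entries for small $\varepsilon$.

In an acute cone, $\langle g,u\rangle>0$ for every nonzero $g\in\Phi(u)$, because $u-sg\in K$ for small $s>0$. By Lemma 2.1(c), every proper critical pair then has overlap zero, and (3) applies. The last assertion follows from (4), since $r_n^*=0$ for $n\le3$. □

## 5. Is the bound sharp when the faces overlap?

Corollary 4.3 uses the double normals of a regular simplex. To obtain a positive overlap, we cut the simplex with a random subspace. This choice is suggested by the neighborliness of randomly projected simplices [2]. Here, however, the faces must also carry a double normal.

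**Theorem 5.1.** *There are absolute constants $c,C>0$ such that (1) holds for all integers $1\le j\le cp$. In particular, there is an absolute constant $c_0>0$ such that, as $p\to\infty$,*
$$\kappa(p,j)=\Big(\frac12+o(1)\Big)\binom pj3^{p-j}\qquad\text{uniformly for }\ 0\le j\le\frac{c_0\,p}{\log^2p}.$$
*The lower bounds are achieved by simplicial cones in $\mathbb R^p$, which may depend on $j$.*

We need two tools. The first is the following estimate [1, Theorem II.13].

**(G)** *If an $n\times k$ matrix, $k\le n$, has independent standard Gaussian entries, then for $s>0$ all its singular values lie within $\sqrt k+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$.*

The second turns Euclidean estimates into componentwise ones.

**Lemma 5.2.** *There is an absolute constant $C_0\ge2$ with the following property. Let $L\ge C_0$ and $v_1,v_2\in\mathbb R^n$. Let $Z$ be uniformly distributed in the group of orthogonal matrices that fix $\mathbf 1$. Then*
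$$\|Zv_i\|_\infty\le\frac{10L}{\sqrt n+L}\,\|v_i\|\qquad(i=1,2)$$
*with probability at least $(1-C_0L^{-2})(1-e^{-L^2/2})^n$.*

*Proof.* The inequality always holds if $n\le L^2$, so assume $n>L^2$. Let $W\subset\mathbf 1^\perp$ be a plane containing the projections of $v_1,v_2$ onto $\mathbf 1^\perp$. Then $ZW$ is a uniformly distributed plane in $\mathbf 1^\perp$. So is
$$W'=\big\{(\langle\zeta_k-\bar\zeta,s\rangle)_{k\le n}:s\in\mathbb R^2\big\},$$
where the $\zeta_k$ are independent standard Gaussian vectors in $\mathbb R^2$ and $\bar\zeta$ is their average.

The event that $\|\zeta_k\|\le L$ for all $k$ has probability $(1-e^{-L^2/2})^n$. Conditionally on it, the $\zeta_k$ are independent, identically distributed and centered. They have uniformly bounded fourth moments, and their covariance is at least $\frac12\mathrm{Id}$ if $C_0$ is large. By Chebyshev's inequality,
$$\frac1n\sum_k(\zeta_k-\bar\zeta)(\zeta_k-\bar\zeta)^\top\succeq\frac14\mathrm{Id}$$
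with conditional probability $1-O(1/n)\ge1-C_0L^{-2}$.

When both events occur, every $v\in W'$ satisfies $\|v\|_\infty\le4L\|v\|/\sqrt n$. The component of $v_i$ along $\mathbf 1$ is fixed by $Z$ and has sup norm at most $\|v_i\|/\sqrt n$. This gives the bound $5L\|v_i\|/\sqrt n$, which suffices because $\sqrt n>L$. □

*Proof of Theorem 5.1.* The upper bound is (3). For the lower bound, put
$$\gamma=\sqrt{j/p},\qquad m=\lceil\gamma p\rceil,\qquad L=\delta/\sqrt\gamma,\qquad\tau=\sqrt\gamma\,\big(1+L/\sqrt j\big).$$
Here $\delta\in\,]0,1[$ is a small absolute constant, fixed in Step 3. We take $\gamma$ small enough that $\gamma\le1/8$ and $L\ge C_0$. Then
$$j\le\gamma m,\qquad L^2\le1/\gamma\le m\le2\gamma p,\qquad\sqrt\gamma\le\tau\le2\delta .$$
Below, $O(\cdot)$ refers to Euclidean or operator norms. Its constants are absolute, and do not depend on $\delta$ once $\delta$ is small enough.

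Let $H$ have first row $\mathbf 1^\top$, followed by an $m\times p$ standard Gaussian matrix $E$. Take $R=\mathrm{Id}$ and $t=pe$, where $e$ is the first coordinate vector. For an index set $X$, write $H_X$ and $E_X$ for the corresponding sets of columns. Note that $H_X^\top e=\mathbf 1$.

Fix a partition (2) with
$$|S|=j,\qquad a:=|A|\ge p/4,\qquad b:=|B|\ge p/4,\qquad|T|\ge p/4 . \tag{10}$$
We estimate the probability that it defines a regular pair.

*Step 1: Gaussian estimates.* For $X\in\{A,B,T\}$, apply (G) with $s=\sqrt m$ to $E_X^\top$ and to the vector $E_X\mathbf 1/\sqrt{|X|}$. Apply it also to $E_S$, with $s=L$, noting that $(\sqrt j+L)/\sqrt m\le\tau$. Outside an event of probability $O(e^{-L^2/2})$, we obtain
$$H_XH_X^\top=|X|\big(\mathrm{Id}+O(\sqrt\gamma)\big)\quad(X=A,B,T),\qquad H_S^\top H_S=m\big(\mathrm{Id}+O(\tau)\big). \tag{11}$$
In the last relation, the first row of $H$ contributes a matrix of norm $j\le\gamma m$.

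For $X=A,B$, define
$$Q_X=(H_XH_X^\top)^{-1},\qquad W_X=H_S^\top Q_XH_S,\qquad f_X=pH_S^\top Q_Xe .$$
The vector $h_X=pQ_Xe-(p/|X|)e$ has norm $O(\sqrt\gamma)$ when (11) holds, and it is independent of $E_S$. By (G), applied conditionally on $E_X$,
$$\|H_S^\top h_X\|=O\big((\sqrt j+L)\|h_X\|\big)$$
outside a further event of probability $O(e^{-L^2/2})$. Thus
$$W_X=\frac m{|X|}\big(\mathrm{Id}+O(\tau)\big),\qquad f_X=\frac p{|X|}\big(\mathbf 1+O(\tau\sqrt j)\big)\qquad(X=A,B). \tag{12}$$
In particular, $W_X=O(\gamma)$.

*Step 2: solving the system.* By (8), the equations $Hx=Hy=pe$ read
$$\xi=Q_A(pe-H_Sx_S),\qquad\eta=Q_B(pe-H_Sy_S). \tag{13}$$
So $\varphi_S=f_A-W_Ax_S$ and $\psi_S=f_B-W_By_S$. The last line of (8) becomes
$$y_S=(\mathrm{Id}+W_A)x_S-f_A,\qquad(W_A+W_B+W_BW_A)\,x_S=f_A+f_B+W_Bf_A .$$
Put $\beta=1/a+1/b$. By (12), the matrix in the second equation is $m\beta(\mathrm{Id}+O(\tau))$, and the right-hand side is $p\beta(\mathbf 1+O(\tau\sqrt j))$. For small $\delta$, the system therefore has a unique solution. Since $y_S-x_S=O(\sqrt j)$, we get
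$$x_S=\frac pm\big(\mathbf 1+O(\tau\sqrt j)\big),\qquad y_S=\frac pm\big(\mathbf 1+O(\tau\sqrt j)\big).$$
It follows that $Q_AH_Sx_S$ and $Q_BH_Sy_S$ are $O(\sqrt{j/m})=O(\sqrt\gamma)$. By (13),
$$\xi=\frac pa\,e+O(\sqrt\gamma),\qquad\eta=\frac pb\,e+O(\sqrt\gamma).$$

Attach two *error vectors* to each block of the partition:
$$\frac ap\varphi_X-\mathbf 1,\quad\frac bp\psi_X-\mathbf 1\quad(X=A,B,T);\qquad\frac mpx_S-\mathbf 1,\quad\frac mpy_S-\mathbf 1\quad(X=S).$$
By (11), $\|H_X\|=O(\sqrt{|X|})$ for $X=A,B,T$. So, with probability $1-O(L^{-2})$, the system is nonsingular and the error vectors of every block $X$ have norm at most
$$C_1\sqrt\gamma\,\big(\sqrt{|X|}+L\big), \tag{14}$$
where $C_1$ is absolute.

*Step 3: the signs.* For the four blocks, take random matrices $Z_X$ as in Lemma 5.2, independent of each other and of $E$. Let $Z$ be their direct sum. Then $HZ^\top$ has the same distribution as $H$.

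The map $(x,y,\xi,\eta)\mapsto(Zx,Zy,\xi,\eta)$ is a bijection from the solutions for $H$ to the solutions for $HZ^\top$. It replaces the error vectors of each block $X$ by their images under $Z_X$.

Condition on a matrix $E$ for which the conclusion of Step 2 holds, and apply Lemma 5.2 in each block. When all four applications succeed, (14) shows that the new error vectors have sup norm at most
$$10C_1L\sqrt\gamma=10C_1\delta .$$
Fix $\delta$ so that this is less than 1. Then (9) holds. Hence the partition (10) defines a regular pair with probability at least
$$\big(1-O(L^{-2})\big)\big(1-e^{-L^2/2}\big)^p\ \ge\ (1-C_2\gamma)\exp\big(-p\,e^{-\delta^2/(4\gamma)}\big),$$
where $C_2$ is absolute and $\gamma$ is below an absolute constant.

*Step 4: counting.* By Chebyshev's inequality, the number of partitions satisfying (10) is $(1-O(1/p))\binom pj3^{p-j}$. Each unordered pair $\{I,J\}$ is counted twice. Moreover, $1/p\le\gamma$ and $3^{p-j}/2\ge r_{p-j}$. Some matrix $E$ has at least the expected number of regular pairs with $|S|=j$. Proposition 4.2 now gives (1).

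Finally, if $1\le j\le c^2p/(4\log^2p)$, then $pe^{-c\sqrt{p/j}}\le1/p$. The left-hand side of (1) thus tends to 1 uniformly in this range. The case $j=0$ is Corollary 4.3. □

## 6. Can the angular spectrum grow faster than $3^p$?

Take $j=\lfloor sp\rfloor$ in (1), with $s>0$ small and fixed. The binomial coefficient contributes about $s\log(1/s)$ to the exponential rate, which outweighs the losses $s\log3$ and $e^{-c/\sqrt s}$. So the answer is yes. We now obtain a numerical rate by an explicit construction.

A *block* has seven indices $0,1,\dots,6$ and the data
$$h=(1,1,1,1,1,1,-1),\qquad q=(0,1,1,1,1,1,42),\qquad\omega=(1,1,1,1,1,1,\tfrac1{50}).$$
For a partition $(A,B,S,T)$ of the block, the *local system* consists of (8) and
$$\varphi=q+\xi h,\qquad\psi=q+\eta h,\qquad\langle h,x\rangle=\langle h,y\rangle=12,$$
where $\xi$ and $\eta$ are scalars.

**Lemma 6.1.** *For at least 3137 partitions of a block, the local system has a unique solution, and this solution satisfies (9).*

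*Proof.* Let $a=|A\cap\{0,\dots,5\}|$ and $a'=|A\cap\{1,\dots,5\}|$. Let $\alpha=1/50$ if $6\in A$, and $\alpha=0$ otherwise. Define $b,b',\beta$ from $B$ in the same way. In each case below, the displayed relations determine all the unknowns.

• *Case $S=\emptyset$ and $a,b\ge1$.* Here
$$\xi=\frac{12-a'+42\alpha}{a+\alpha},\qquad\eta=\frac{12-b'+42\beta}{b+\beta}.$$
Both numbers lie in $]0,13[$, so (9) holds. The indices $0,\dots,5$ can be distributed in $3^6-2\cdot2^6+1=602$ ways, and the index 6 in three ways. This gives 1806 partitions.

• *Case $S=\{6\}$ and $a,b\ge1$.* The equation $\varphi_6+\psi_6=0$ allows us to write $\xi=42+\zeta$ and $\eta=42-\zeta$. The remaining equations are
$$x_6=a'+a\xi-12,\qquad y_6=b'+b\eta-12,\qquad x_6-y_6=-\zeta/50 .$$
Hence
$$\zeta=\frac{42(b-a)+b'-a'}{a+b+1/50}.$$
We have $|a-b|\le a+b-2\le\frac23(a+b)$ and $|a'-b'|\le a+b$, so $|\zeta|\le29$. Thus $\xi,\eta\ge13$ and $x_6,y_6\ge1$, and (9) holds. This gives 602 partitions.

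• *Case $S=\{0\}$.* Now $\eta=-\xi$, and
$$x_0=12-a(1+\xi)+\alpha(42-\xi),\qquad y_0=12-b(1-\xi)+\beta(42+\xi).$$
The equation $x_0-y_0=\xi$ gives
$$\xi=\frac{b-a+42(\alpha-\beta)}{1+a+b+\alpha+\beta},$$
so $|\xi|<1$. Hence $\varphi_k,\psi_k>0$ for $k\ne0$. Since $a,b\le5$, we also have $x_0,y_0\ge2$. This gives $3^6=729$ partitions.

The total is $1806+602+729=3137$. □

**Theorem 6.2.** *Write $p=2+7n+n'$, with $n\ge0$ and $0\le n'\le6$. There is a simplicial cone in $\mathbb R^p$ with at least*
$$3137^n\,3^{n'}\ \ge\ 3.158^p/14$$
*proper critical angles.*

*Proof.* Divide the indices into two base indices, $n$ blocks, and $n'$ spare indices. Give the base and spare indices the weight $\omega_k=1$, and put $q_k=1$ on the spare indices. Let $\hat q$ collect the numbers $q_k$ over all indices outside the base.

For $\sigma>0$, let the first row of $H$ be $(1,1,\sigma\hat q^\top)$, with right-hand side 1. For each block, add a row equal to $h$ on that block and zero elsewhere, with right-hand side $12\sigma$.

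Put the first base index in $A$ and the second in $B$. Choose a partition from Lemma 6.1 in each block, and put each spare index in $A$, $B$ or $T$. This yields $3137^n3^{n'}$ different unordered pairs $\{I,J\}$.

Let $\mu,\nu$ be the multipliers of the first row. Divide all other multipliers by $\sigma$, and do the same with the components of $x,y,\varphi,\psi$ outside the base. Write $\hat x,\hat y$ for these rescaled parts of $x,y$. The equations of the first row become
$$\mu+\sigma^2\langle\hat q,\hat x\rangle=1,\qquad\nu+\sigma^2\langle\hat q,\hat y\rangle=1 .$$
On each block we obtain the local system, except that $\varphi=\mu q+\xi h$ and $\psi=\nu q+\eta h$. On the base and spare indices, $\varphi_k=\mu$ and $\psi_k=\nu$.

At $\sigma=0$, the rescaled system gives $\mu=\nu=1$ and splits into local systems. By Lemma 6.1, it is nonsingular and its solution satisfies (9). Both properties persist for small $\sigma>0$, simultaneously for our finitely many pairs. Proposition 4.2 provides the cone.

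The numerical estimate follows from $3.158^7<3137$ and $3^6/3.158^8>1/14$. □

## 7. By way of conclusion

The bounds for $\kappa(p)$ also apply to cones defined by $p$ linear inequalities, the case considered in [4, (43)]. This follows from the duality discussed in [5]. If $(u,v)$ is a proper critical pair of $K$ with cosine $\lambda$, then normalizing $u-\lambda v$ and $v-\lambda u$ gives a critical pair of $K^+$ with cosine $-\lambda$. So $K$ and $K^+$ have equally many proper critical angles.

Theorem 5.1 also bears on the method of [4, Theorem 8.6], which finds the critical angles by examining pairs of index sets. For $j\le c_0p/\log^2p$, there is a cone in which a proportion $1-o(1)$ of the unordered pairs with $|I\cap J|=j$ produce pairwise different critical angles. In this range, only a vanishing proportion of the pairs can be discarded without looking at the cone.

We have not determined $\kappa(p,j)$ near $j=p/4$, where the bound (3) is largest. This is why the exponential growth rate of $\kappa(p)$ is located only between 3.158 and 4.
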